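# HOW MANY BYTES DOES CLIENT REWEIGHTING NEED IN SELFISH FEDERATED LEARNING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In selfish federated learning, a stakeholder with $M$ internal clients buys at most $K$ gradients from $N$ external clients and weights them to imitate its own gradient. The VaRSeL algorithm decides what to buy from one short report per client. However, the best weights make the biases of different clients cancel, and a short report need not reveal which biases cancel. We determine how much the clients must report. Suppose that the server polls all clients $r$ times, each client sends $s$ bits in total, and purchases may be made one at a time. For large $N$ and $K\gg M$, the optimal worst-case error in the square root of VaRSeL's objective is

$$\tilde\Theta\Big(\big(M+\min\{K,\,sr^3\}\big)^{-1/2}\Big).$$

Using the purchase budget fully therefore takes about $K$ bits per client with one poll, and about $K^{1/4}$ bits with repeated polls. The lower bound covers arbitrary randomized encodings. Our method also solves $\ell_2$-$\ell_1$ matrix games with $\tilde O(\epsilon^{-1/2})$ matrix-vector products and $\tilde O(\epsilon^{-2})$ row queries. The best previous bound we know of uses $\tilde O(\epsilon^{-2/3})$ products, and we show that the exponent $1/2$ is optimal at polylogarithmic precision.

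## 1 INTRODUCTION

Selfish federated learning (Anonymous, n.d.) trains a model for a few internal clients with help from many external ones. Fix a training round. Let $g$ be the average of the $M$ internal gradients, and let $V$ be the sum of their squared distances from $g$. Let $b_j$ be the gradient of external client $j$ minus $g$. VaRSeL seeks weights that solve

$$\Phi_*=\min_{\mathbf w\in[0,1]^N,\ \mathbf 1^{\mathrm T}\mathbf w\le K}\Phi(\mathbf w),\qquad \Phi(\mathbf w)=\frac{V+\big\|\sum_{j=1}^N w_jb_j\big\|^2}{(M+\mathbf 1^{\mathrm T}\mathbf w)^2}.\tag{1}$$

This is Equation (4) of that paper, with $g$ in place of the population gradient, as in its algorithm.

However, the server must decide which gradients to buy before it can evaluate (1). VaRSeL asks each client for the single number $\|b_j\|$ and minimizes a Jensen upper bound on $\Phi$. Its authors present this step as a heuristic that costs a few bytes. The Jensen bound discards all cancellation among the $b_j$, which leads to our question: *How much must every client report before the server can buy $K$ gradients that nearly attain $\Phi_*$?*

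**Polls and purchases** VaRSeL communicates in two ways. In a *poll*, the server broadcasts a message and all $N$ clients answer briefly. In a *purchase*, one client sends its whole gradient. We give these operations separate budgets and allow any protocol built from them.

**Comparisons with related setups** If the weights range over the probability simplex, the problem becomes that of finding a shortest vector in a convex hull, which is an $\ell_2$-$\ell_1$ matrix game. Polling for one inner product is a matrix-vector product, and a purchase is a row query. Table 1 translates known results for that problem into our terms.

Table 1: Cost of accuracy $\epsilon$, omitting logarithms. Our bounds hold both for matrix games and for (1).

| Method | Polls | Numbers per client | Purchases |
|---|---|---|---|
| Subgradient method | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Asi et al. (2021) | $\epsilon^{-2/3}$ | $\epsilon^{-2/3}$ | $\epsilon^{-2}$ |
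| Karmarkar et al. (2026a) | $\epsilon^{-2/3}$ | $\epsilon^{-2/3}$ | uses weighted sums of all rows instead |
| **This paper**, any $r\le\epsilon^{-1/2}$ | $r$ | $\epsilon^{-2}/r^3$ (optimal) | $\epsilon^{-2}$ |
| **This paper**, best $r$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ (optimal) | $\epsilon^{-2}$ |

**Our contributions** First, we give a protocol, Lazy Polling, that attains the trade-off in Table 1 while respecting the weight constraints of (1). It rests on a single-loop stochastic method whose trajectory is nearly piecewise linear.

Second, we prove a matching lower bound. It allows broadcasts of unlimited length, arbitrary encodings and adaptive purchases. In particular, no redesign of a single short report can make VaRSeL use a large purchase budget in the worst case.

Finally, we determine the number of matrix-vector products needed for $\ell_2$-$\ell_1$ games when row queries are counted separately.

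## 2 RELATED WORKS

### 2.1 CLIENT REWEIGHTING

Later methods choose weights for a target client from validation losses (Tupitsa et al., 2024), gradient similarity (Philippenko et al., 2025) or convergence bounds (Kiselman & Levy, 2026). Kuruzov et al. (2026) study weights that cancel client biases. These works concern which weights are desirable. We know of no earlier bound on the reports needed to find such weights under a purchase budget.

### 2.2 MATRIX GAMES

**Query complexity** Kornowski & Shamir (2024) show that deterministic algorithms need $\Omega(\epsilon^{-2})$ queries when products $Ax$ and rows are counted together. With products on both sides of $A$, the deterministic complexity is $\tilde\Theta(\epsilon^{-2/3})$ (Kornowski & Shamir, 2024; Karmarkar et al., 2026a). Randomized algorithms and lower bounds in the two-sided model are studied by Karmarkar et al. (2026b) and Wu & Fang (2026). These lower bounds do not allow a separate large budget of row queries.

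**Closest algorithms** Asi et al. (2021) combine occasional passes over all rows with rejection sampling. Carmon et al. (2024) add sketches to enlarge the region in which rejection sampling is efficient. They also observe that exact sampling keeps the iterates independent of the sketch. We take both ideas from them. Their results concern running time and component evaluations for the primal problem. We reuse one sketch throughout, count polls and bits, and produce constrained dual weights.

**Other ingredients** Our process follows the sampled primal-dual scheme of Clarkson et al. (2012), with a potential in the style of Cesa-Bianchi & Lugosi (2003). Its damping term is elastic averaging (Zhang et al., 2015). Our hard instance uses a chain of differences, as in Nesterov (2004). Hypercontractivity has long been used to bound the information in short messages (e.g., Gavinsky et al., 2007).

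## 3 PROBLEM FORMULATION

**Inputs** External client $j\in\{1,\dots,N\}$ holds $b_j\in\mathbb R^d$. The server knows $M$ and $V$. The dimension is unrestricted.

**Protocols** Let $1\le r\le s$. An $(r,s,K)$*-protocol* uses shared randomness and interleaves the following operations adaptively.

- It makes at most $r$ polls. In each, the server broadcasts any message and a positive reply length. Every client answers with a string of that length, computed from its index, its vector and the broadcasts so far. The reply lengths sum to at most $s$ bits.
- It makes at most $K$ purchases. In each, the server chooses $j$ and learns $b_j$ exactly.

The output is a vector $\mathbf w\in[0,1]^N$ supported on the purchased clients. It is automatically feasible for (1).

**Objective** A protocol has *accuracy* $\epsilon$ if, on every input satisfying Assumption 1 below,

$$\Pr\Big[\sqrt{\Phi(\mathbf w)}\le\sqrt{\Phi_*}+\epsilon\Big]\ge\frac34 .$$

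Let $\mathcal E(r,s,K)$ be the infimum of the accuracies attainable in all dimensions.

## 4 LAZY POLLING

### 4.1 REWEIGHTING ALONG A NEARLY PIECEWISE LINEAR PATH

Put $a_0=(\sqrt V/M,0)$ and $a_j=(0,b_j)$ in $\mathbb R^{1+d}$. Then

$$\sqrt{\Phi(\mathbf w)}=\Big\|\sum_{j=0}^Np_ja_j\Big\|,\qquad p=\frac{(M,\mathbf w)}{M+\mathbf 1^{\mathrm T}\mathbf w}.$$

As $\mathbf w$ ranges over $[0,1]^N$, the vector $p$ ranges over the convex set $\mathcal P$ of probability vectors with $p_j\le p_0/M$ for all $j\ge1$. Let $\nu$ be the minimum of this norm over $\mathcal P$. Then $\nu\le\sqrt{\Phi_*}$.

A primal-dual method samples clients according to their inner products with a moving vector $X_t$. Polling at every step would be expensive. However, two inner products determine a client's score along an entire line.

> **Strategy.** *Keep $X_t$ close to a path with few linear pieces. Poll once per piece, and estimate the small remainder from one sketch.*

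Fix $\epsilon\in(0,1]$ and an integer $r\ge1$. Set

$$L=\log\frac{3N}{\epsilon},\qquad T=\Big\lceil\frac{110^2L}{\epsilon^2}\Big\rceil,\qquad q=\frac{\min\{r,T\}}{100},$$

$$\eta=\frac13\sqrt{\frac LT},\qquad\gamma=\frac1{\sqrt{LT}},\qquad\kappa=\frac qT,\qquad\rho=\frac T{q^{3/2}}.$$

Let $\phi(u)=e^u$ for $u\le0$ and $\phi(u)=1+u$ for $u>0$. Define $\phi_0(u)=Mu$ and $\phi_j(u)=\phi(u-\log N)$ for $j\ge1$.

**The ideal process** Start from $z_1=c_1=X_0=0$ and $\tau_0=0$. The *score* of index $j$ is

$$u_{t,j}=\eta\big(\tau_t-\langle a_j,X_t\rangle\big).$$

At step $t=1,\dots,T$, draw $j_t\in\{0,\dots,N\}$ with probabilities $p_{t,j}\propto\phi_j'(u_{t-1,j})$. Since $\phi_0'=M$ and $\phi_j'\le1$ for $j\ge1$, we have $p_t\in\mathcal P$. Then update

$$\begin{aligned}
X_t&=X_{t-1}+z_t,&\tau_t&=\tau_{t-1}+\langle a_{j_t},z_t\rangle-9\eta,\\
z_{t+1}&=\operatorname{Proj}\big(z_t+\gamma a_{j_t}-\kappa(z_t-c_t)\big),\quad&c_{t+1}&=c_t+\kappa(z_t-c_t),
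\end{aligned}\tag{2}$$

where $\operatorname{Proj}$ is projection onto the unit ball. If index $j$ is drawn $n_j$ times, the output is

$$w_j=n_j/H,\qquad H=\max\{n_0/M,\,n_1,\dots,n_N\}.\tag{3}$$

**Breakpoints** Initially $t_0=0$ and $Y_0=0$. After each step $t<T$, form

$$Y_t=X_t-X_{t_0}-(t-t_0)c_{t_0+1}.$$

If $\|Y_t\|>\rho$, call $t$ a *breakpoint* and reset $t_0=t$ and $Y_t=0$. Thus $\|Y_t\|\le\rho$ after the check. Let $J$ be the number of breakpoints.

### 4.2 COMPLEXITY ANALYSIS

Proofs are in Appendices A and B. Throughout, $C$ is a sufficiently large absolute constant.

**Assumption 1** *Every internal and external gradient is within distance $1$ of $g$. Hence $\|b_j\|\le1$ and $V\le M$.*

A general radius $R$ multiplies all accuracies by $R$. Our first lemma says that the ideal process is accurate and rarely turns.

**Lemma 1.** *Under Assumption 1, if $M<\epsilon^{-2}$, the ideal process satisfies*

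$$\mathbb E\sqrt{\Phi(\mathbf w)}\le\nu+\frac{\epsilon}{10},\qquad\mathbb EJ\le0.09\,r.$$

The remainder $Y_t$ has norm of order $Tr^{-3/2}$. Sampling needs its inner products only to precision $1/\eta\approx\sqrt T$. A sketch of dimension about $T/r^3$ is therefore enough.

**Theorem 2 (Upper Bound).** *Under Assumption 1, for every $\epsilon\in(0,1]$ and $r\ge1$, Algorithm 1 returns $\mathbf w$ with $\sqrt{\Phi(\mathbf w)}\le\nu+\epsilon$ with probability at least $3/4$. It makes at most $r$ polls and $O(L/\epsilon^2)$ purchases. Each client reports*

$$O\Big(r+\frac{L^3}{\epsilon^2r^3}\Big)$$

*inner products, each rounded to $O(L)$ bits.*

Define the *effective number of collaborators* as $K_{\rm eff}=\min\{K,sr^3\}$.

**Theorem 3 (Lower Bound).** *Let $M\ge2$ and $N\ge CK^7$, and let $d$ be sufficiently large. For every $(r,s,K)$-protocol there is an input satisfying Assumption 1 on which*

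$$\Phi_*\le\frac{M+1}{(M+K)^2},\qquad\text{but}\qquad\Pr\Big[\Phi(\mathbf w)\ge\frac1{M+100K_{\rm eff}}\Big]\ge\frac12 .$$

The hard input hides a chain of rare client groups whose biases cancel only when every group is used. Each poll can expose only the next group.

**Corollary 4 (Main Result).** *For $M\ge2$, $K\ge1000M$, $N\ge CK^7$ and $1\le r\le s$,*

$$\frac1{20\sqrt{M+K_{\rm eff}}}\ \le\ \mathcal E(r,s,K)\ \le\ \frac{C\log^{7/2}(3NK)}{\sqrt{M+K_{\rm eff}}}.$$

Doubling the report length doubles $K_{\rm eff}$ until it reaches $K$. Spreading the same bits over twice as many polls multiplies it by eight. Since $r\le s$, accuracy of order $K^{-1/2}$ requires $s=\Omega(K^{1/4})$ when $K\gg M$, and this suffices up to logarithms.

VaRSeL, with its purchases capped at $K$, has $r=1$ and $s$ equal to one machine word. Its worst-case error therefore does not tend to zero as $K$ and $N$ grow in this regime.

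### 4.3 THE LAZY POLLING PROTOCOL

Put $\delta=1/(3\eta\rho)$. If $\delta<1$, let $S$ have $m=\lceil12\delta^{-2}\log(400NT)\rceil$ rows and independent uniform entries $\pm m^{-1/2}$. If $\delta\ge1$, let $m=0$ and omit the sketch term below. The server estimates the scores by

$$\hat u_{t,j}=\eta\Big(\tau_t-\langle a_j,X_{t_0}\rangle-(t-t_0)\langle a_j,c_{t_0+1}\rangle-\langle Sa_j,SY_t\rangle\Big).\tag{4}$$

Every reported number in (4) is clipped to $[-T,T]$ and rounded to precision $\iota=1/(6T\sqrt{m+1})$. Before the first breakpoint, $X_{t_0}=c_{t_0+1}=0$, so only the sketch is needed.

**Algorithm 1** Lazy Polling

**Input:** accuracy $\epsilon$, poll budget $r$. **Output:** weights $\mathbf w$.

1. If $M\ge\epsilon^{-2}$, return $\mathbf w=0$.
2. **Poll:** broadcast $S$. Each client reports $Sa_j$.
3. For $t=1,\dots,T$:
   - Propose $j$ with probability proportional to $\phi_j'(\hat u_{t-1,j})$. **Purchase** $a_j$ if it is not yet known.
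   - Accept $j_t=j$ with probability $\min\{1,\phi_j'(u_{t-1,j})/(2\phi_j'(\hat u_{t-1,j}))\}$. Otherwise propose again.
   - Apply (2).
   - If $t$ is a breakpoint, **poll** for $\langle a_j,X_t\rangle$ and $\langle a_j,c_{t+1}\rangle$.
4. Return (3).

If the run would exceed $r$ polls or $200T$ proposals, it stops and returns $\mathbf w=0$.

## 5 APPLICATION TO MATRIX GAMES

Let $A\in\mathbb R^{N\times d}$ have rows $a_j$ of norm at most $1$. An $\epsilon$*-solution* is a probability vector $p$ and a vector $x$ in the unit ball such that

$$\|A^{\mathrm T}p\|-\min_j\langle a_j,x\rangle\le\epsilon.$$

In particular, $x$ attains the maximum classification margin up to $\epsilon$.

**Theorem 5.**

*(a) An $\epsilon$-solution can be found with probability at least $3/4$ using $O(L^{3/4}\epsilon^{-1/2})$ products $x\mapsto Ax$ and $O(L\epsilon^{-2})$ row queries. Each entry of a product is needed to only $O(L)$ bits.*

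*(b) Let $K\ge\epsilon^{-2}$ and $N\ge CK^7$, and let $d$ be sufficiently large. Suppose that a randomized algorithm finds an $\epsilon$-solution of every such game with probability at least $3/4$, using $K$ exact row queries and $r$ products whose entries are each encoded in $B$ bits. Then*

$$B(r+1)^4\ge\frac1{400\epsilon^2}.$$

Thus, at polylogarithmic precision, no fixed polynomial number of row queries lowers the exponent below $1/2$.

## 6 CONCLUSIONS AND REMARKS

With $s$ bits per client spread over $r$ polls, a selfish server can make effective use of $\min\{K,sr^3\}$ collaborators, up to logarithms.

The result concerns the communication needed to solve (1) in one training round. It does not address the statistical error caused by using $g$ for the population gradient. Broadcasts are not charged, and the lower bound needs $N$ polynomially larger than $K$. Algorithm 1 also buys gradients sequentially. If purchases must come in one batch per poll, Theorem 3 still holds, but we do not know whether it is tight.

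## REFERENCES

D. Achlioptas. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 2003.

Anonymous. Rethinking client reweighting for selfish federated learning. Manuscript under double-blind review, n.d.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In *SODA*, 2024. arXiv:2311.10886.

N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 2003.

K. Clarkson, E. Hazan, and D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*, 2007.

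I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026a.

I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.

Y. Kiselman and K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

I. Kuruzov, D. Vishovan, K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. Asking the crowd the right question: Bias-cancelling weights for federated learning. arXiv:2610.04671, 2026.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

C. Philippenko, B. Le Bars, K. Scaman, and L. Massoulié. Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844, 2025.

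N. Tupitsa, S. Horváth, M. Takáč, and E. Gorbunov. Federated learning can find friends that are advantageous. arXiv:2402.05050, 2024.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

S. Zhang, A. Choromanska, and Y. LeCun. Deep learning with elastic averaging SGD. In *NeurIPS*, 2015.

## APPENDIX

**Roadmap of Appendix** Section A proves Lemma 1 and Theorem 2. Section B proves Theorem 3. Section C derives Corollary 4 and Theorem 5.

## A PROOF OF THE UPPER BOUND

### A.1 PRELIMINARIES

**Proposition 6** (Achlioptas, 2003). *If $S$ has $m$ rows of independent uniform entries $\pm m^{-1/2}$, then for every fixed $y$ and $\delta\in(0,1)$,*

$$\Pr\big[\,\big|\|Sy\|^2-\|y\|^2\big|>\delta\|y\|^2\big]\le2e^{-m\delta^2/12}.$$

**Proposition 7.** *For all $j\ge0$ and $|h|\le1$, we have $\phi_j(u+h)\le\phi_j(u)+\phi_j'(u)(h+h^2)$.*

*Proof.* The function $\log\phi_j'$ is $1$-Lipschitz. Integrating gives $\phi_j(u+h)-\phi_j(u)\le\phi_j'(u)(e^h-1)$ for either sign of $h$. Now use $e^h-1\le h+h^2$. □

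We also use $\|a_0\|\le M^{-1/2}$, $\|z_t\|\le1$, $\|c_t\|\le1$, $\eta\le1/330$ and $\kappa\le1/100$.

### A.2 PROOF OF LEMMA 1

*Proof.* Write $e_t=z_t-c_t$.

**Step 1: the sampled payoff.** Let $\Psi_t=\sum_{j=0}^N\phi_j(u_{t,j})$, so that $\Psi_0=1$. At step $t$, score $j$ changes by

$$h_j=\eta\big(\langle a_{j_t}-a_j,z_t\rangle-9\eta\big),\qquad|h_j|\le3\eta.$$

The vector $z_t$ is fixed before $j_t\sim p_t$ is drawn. Hence $\sum_jp_{t,j}h_j$ has conditional mean $-9\eta^2$, while $\sum_jp_{t,j}h_j^2\le9\eta^2$. By Proposition 7, $\Psi_t$ is a supermartingale, so $\mathbb E\Psi_T\le1$.

Let $\mathbf w^\circ\in[0,1]^N$ attain $\nu$, and put $W=\mathbf 1^{\mathrm T}\mathbf w^\circ$. Since $\phi(u)\ge\max\{u,0\}\ge w_j^\circ u$ and $\|X_T\|\le T$,

$$\Psi_T\ge Mu_{T,0}+\sum_{j\ge1}w^\circ_j(u_{T,j}-\log N)\ge(M+W)\,\eta\,(\tau_T-T\nu)-W\log N.$$

Taking expectations gives $\eta(\mathbb E\tau_T-T\nu)\le(1+W\log N)/(M+W)\le L$. Therefore

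$$\mathbb E\sum_t\langle a_{j_t},z_t\rangle\le T\nu+\frac L\eta+9\eta T=T\nu+6\sqrt{LT}.\tag{5}$$

**Step 2: the damping term.** For $\|y\|\le1$, put $D_t=\|z_t-y\|^2+\|c_t-y\|^2$. Projection does not increase the distance to $y$, so

$$\begin{aligned}
D_{t+1}-D_t&\le2\gamma\langle a_{j_t},z_t-y\rangle-2\kappa\|e_t\|^2+\|\gamma a_{j_t}-\kappa e_t\|^2+\kappa^2\|e_t\|^2\\
&\le2\gamma\langle a_{j_t},z_t-y\rangle+2\gamma^2-\kappa\|e_t\|^2.
\end{aligned}$$

Sum over $t$, use $D_1\le2$, and maximize over $y$. On every sample path,

$$\Big\|\sum_ta_{j_t}\Big\|+\frac{\kappa}{2\gamma}\sum_t\|e_t\|^2\le\sum_t\langle a_{j_t},z_t\rangle+2\sqrt{LT}.\tag{6}$$

The vector $T^{-1}\sum_t\mathbb Ep_t$ lies in $\mathcal P$. By Jensen's inequality, $\mathbb E\|\sum_ta_{j_t}\|\ge T\nu$. Combining this with (5) and (6) gives

$$\mathbb E\Big\|\sum_ta_{j_t}\Big\|\le T\nu+8\sqrt{LT},\qquad\mathbb E\sum_t\|e_t\|^2\le\frac{16}\kappa.\tag{7}$$

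**Step 3: the breakpoints.** Since $c_{i+1}=c_i+\kappa e_i$, the remainder before a reset is

$$Y_t=\sum_{i=t_0+1}^t(z_i-c_{t_0+1})=\sum_{i=t_0+1}^t\big(1+\kappa(t-i)\big)e_i.$$

So each interval ending at a breakpoint either has length greater than $1/\kappa$ or satisfies $\sum_i\|e_i\|>\rho/2$. These intervals are disjoint. By Cauchy-Schwarz and (7),

$$\mathbb EJ\le\kappa T+\frac2\rho\,\mathbb E\sum_t\|e_t\|\le\kappa T+\frac8\rho\sqrt{\frac T\kappa}=9q\le0.09\,r.$$

**Step 4: the output weights.** From (3),

$$H\Big(Ma_0+\sum_{j\ge1}w_ja_j\Big)=\sum_ta_{j_t}+(MH-n_0)a_0,\qquad H(M+\mathbf 1^{\mathrm T}\mathbf w)\ge T.$$

It follows that

$$T\sqrt{\Phi(\mathbf w)}\le\Big\|\sum_ta_{j_t}\Big\|+\sqrt M\,\max_{j\ge1}\,(n_j-n_0/M)_+.\tag{8}$$

Fix $j\ge1$. The increment $\mathbb 1[j_t=j]-\mathbb 1[j_t=0]/M$ lies in $[-1,1]$. Because $p_t\in\mathcal P$, its conditional mean is at most $0$ and its conditional second moment is at most $2/M$. Thus, for $\lambda\in(0,1]$,

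$$\mathbb Ee^{\lambda(n_j-n_0/M)}\le e^{2\lambda^2T/M}.$$

Take $\lambda=\sqrt{ML/T}$, which is at most $1$ since $M<\epsilon^{-2}$. Then

$$\mathbb E\max_{j\ge1}(n_j-n_0/M)_+\le\frac{\log(N+1)}\lambda+\frac{2\lambda T}M\le3\sqrt{\frac{LT}M}.$$

With (7) and (8), this gives $\mathbb E\sqrt{\Phi(\mathbf w)}\le\nu+11\sqrt{L/T}\le\nu+\epsilon/10$. □

### A.3 PROOF OF THEOREM 2

*Proof.* If $M\ge\epsilon^{-2}$, then $\sqrt{\Phi(0)}\le M^{-1/2}\le\epsilon$. Assume from now on that $M<\epsilon^{-2}$.

Call step $t$ *accurate* if $|\hat u_{t-1,j}-u_{t-1,j}|\le1/2$ for all $j\ge1$. This property is determined by $S$ and $j_1,\dots,j_{t-1}$. No estimate is needed for $j=0$, since $\phi_0'$ is constant.

**The ideal process.** Run it independently of $S$. Suppose that $\delta<1$, and let $y_t=Y_t/\|Y_t\|$, with $y_t=0$ if $Y_t=0$. Condition on the process and apply Proposition 6 to the at most $4NT$ vectors $a_j$, $y_t$ and $a_j\pm y_t$. With probability at least $0.98$, all their squared norms are preserved within a factor $1\pm\delta$. Polarization then gives

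$$\eta\,\big|\langle Sa_j,SY_t\rangle-\langle a_j,Y_t\rangle\big|\le\eta\delta\rho=\frac13.$$

If $\delta\ge1$, the same bound holds without a sketch, because $\eta\rho\le1/3$.

On this event no report is clipped, and $\|SY_t\|\le2\|Y_t\|\le4T$. Rounding changes (4) by at most $\eta\iota(1+T+4T\sqrt m)\le\eta$. Hence all steps are accurate.

By Lemma 1 and Markov's inequality, $\Pr[J\ge r]\le0.09$. Since $\sqrt{\Phi(\mathbf w)}-\nu$ is nonnegative, it exceeds $\epsilon$ with probability at most $0.1$. Therefore the event

$$G=\big\{\text{all steps are accurate},\ \ J\le r-1,\ \ \sqrt{\Phi(\mathbf w)}\le\nu+\epsilon\big\}$$

has probability at least $0.79$.

**The protocol.** First run it without the budget limits. At an accurate step, $\phi_j'(u_{t-1,j})/\phi_j'(\hat u_{t-1,j})\in[1/2,2]$ for every $j$. Each proposal is then accepted with probability at least $1/4$, and the accepted index has law exactly $p_t$.

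Consequently, for each fixed $S$, any index sequence whose steps are all accurate has the same probability in the protocol as in the ideal process. So $G$ has probability at least $0.79$ in the protocol too.

The expected number of proposals made at accurate steps is at most $4T$. That number exceeds $200T$ with probability at most $0.02$. With probability at least $0.77$, therefore, $G$ holds and neither budget is exceeded.

**The reports.** Each client sends at most $m+2r$ numbers. We have $\delta^2=q^3/(LT)$, which exceeds $1$ when $r\ge T$. Thus either $m=0$, or $q=r/100$ and

$$m=O(L^2T/r^3)=O\big(L^3/(\epsilon^2r^3)\big).$$

Each number takes $O(\log(T/\iota))=O(L)$ bits. □

## B PROOF OF THE LOWER BOUND

### B.1 PRELIMINARIES

In Sections B.1 and B.2, assume that $sr^3\le K$ and $N\ge CK^7$. Put

$$n=N-K,\qquad\pi=\frac{100K^2}n,\qquad\beta=\frac1{\sqrt s},\qquad\alpha=\frac2{s+1},\qquad\mu=\frac1{10\sqrt{sr^3}}.$$

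**Hidden directions** Draw independent vectors $v_1,\dots,v_{r+1}\in\mathbb R^{2D}$. For odd $\ell$, the first $D$ coordinates of $v_\ell$ are uniform signs and the rest are zero. For even $\ell$, the two halves are exchanged. Set $v_{r+2}=0$, and write $v$ for the whole collection.

Let $U$ be the uniform law on $\{\pm1\}^{2D}$. For $1\le\ell\le r+1$, let $P_\ell$ be the product law on this cube with mean $\beta(v_\ell-v_{\ell+1})$. For $0\le k\le r+1$, define

$$Q_k=(1-k\pi)U+\pi\sum_{\ell=1}^kP_\ell.$$

Since $(r+1)\pi\le1/4$, we have

$$Q_k\ge U/2,\qquad Q_{k+1}\ge(1-2\pi)Q_k\ge Q_k/2.\tag{9}$$

**Experiment $k$** There are $K$ *anchor* clients, each holding

$$b=-\frac\beta2\Big(\frac{v_1}{\sqrt D},\,1\Big).$$

Given $v$, each of the other $n$ clients independently draws $\xi_j\sim Q_k$ and holds

$$b_j=\frac12\Big(\frac{\xi_j}{\sqrt D},\,\frac\beta{r+1}\Big).$$

A client has *level* $\ell$ if it draws from the component $P_\ell$. All these vectors have norm at most $1$, and they can be padded with zeros to any larger dimension. We write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation in experiment $k$.

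**Lemma 8.** *For sufficiently large $D$, the following hold.*

*(a) In experiment $r+1$, with probability at least $7/8$, some $\mathbf w\in[0,1]^N$ satisfies $\mathbf 1^{\mathrm T}\mathbf w=K$ and $\|\sum_jw_jb_j\|\le1$.*

*(b) There is a unit vector $x(v)$ such that, in experiment $r$, with probability at least $0.99$, every client satisfies $\langle b_j,x(v)\rangle\ge\mu$.*

*Proof.* (a) Each level has $100K^2$ clients in expectation. By a Chernoff bound, all levels have at least $K^2$ clients except with probability at most $2Ke^{-12K^2}<0.01$.

In that case, give total weight $K/(r+2)$ to the anchors and to each level, spread evenly within each group. These weights lie in $[0,1]$. The $r+2$ group means sum to zero, because the differences $v_\ell-v_{\ell+1}$ telescope and the last coordinates cancel. Conditionally on $v$ and the levels, independence gives

$$\mathbb E\Big\|\sum_jw_jb_j\Big\|^2\le\frac12\sum_{j\text{ not an anchor}}w_j^2\le\frac{r+1}{2(r+2)^2}\le\frac19.$$

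Markov's inequality proves (a), since $1/9+0.01<1/8$.

(b) Let

$$x'=\Big(-\frac{r+2}{\sqrt D}\sum_{\ell=1}^{r+1}v_\ell,\ \ r+1\Big),\qquad x(v)=\frac{x'}{\|x'\|}.$$

Let $D\to\infty$ with the other parameters fixed. By the law of large numbers, the vectors $v_\ell/\sqrt D$ become orthonormal, and

$$\|x'\|^2\to(r+2)^2(r+1)+(r+1)^2\le22r^3.$$

For a uniform client, $D^{-1}\langle\xi_j,\sum_\ell v_\ell\rangle\to0$. The same holds for a client of level $\ell\le r$, since the contributions of $v_\ell$ and $v_{\ell+1}$ cancel. In both cases $\langle b_j,x'\rangle\to\beta/2$. For an anchor, the limit is $\frac\beta2((r+2)-(r+1))=\beta/2$ as well. Finally, $\beta/(2\sqrt{22r^3})>\mu$, and there are finitely many clients. □

**Lemma 9.** *For every fixed $A\subseteq\{\pm1\}^{2D}$ and $1\le\ell\le r+1$,*

$$\mathbb E_{v_\ell,v_{\ell+1}}\big(P_\ell(A)-U(A)\big)^2\le U(A)^{2-\alpha}.$$

*Proof.* Let $T_\beta f(y)$ be the expectation of $f$ under the product law with mean $\beta y$. The hypercontractive inequality on the uniform cube states that $\|T_\beta f\|_2\le\|f\|_{1+\beta^2}$ (O'Donnell, 2014, Chapter 9).

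For $\ell\le r$, the vector $v_\ell-v_{\ell+1}$ is uniform on the cube. Taking $f=\mathbb 1_A$ gives

$$\mathbb EP_\ell(A)^2\le U(A)^{2/(1+\beta^2)}=U(A)^{2-\alpha}.$$

For $\ell=r+1$, the law $P_\ell$ is an average of such laws over the missing half of the signs, so Jensen's inequality gives the same bound. The claim follows because $\mathbb EP_\ell(A)=U(A)$. □

### B.2 EACH POLL EXPOSES AT MOST ONE LEVEL

Fix a deterministic protocol. For the analysis, append empty polls so that there are exactly $r$. Also let purchased clients send empty replies from then on, since the server can compute their answers. Let $\Pi_k$ be the transcript, including purchases, just before poll $k+1$. In particular, $\Pi_r$ is the full transcript.

**Lemma 10.** *The laws of $(v,\Pi_r)$ in experiments $r$ and $r+1$ have total variation distance at most $0.03$.*

*Proof.* For $0\le k\le r$, let $\delta_k$ be the total variation distance between the laws of $(v,\Pi_k)$ under $\mathbb P_k$ and $\mathbb P_{k+1}$. We bound $\delta_k$ by induction. All sums and products over clients exclude the anchors, whose vectors are determined by $v$.

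**Step 1: the likelihood ratio.** Let $A_{j,i}$ be the set of values of $\xi_j$ consistent with client $j$'s first $i$ replies, given the actual broadcasts. This set stops changing once $j$ is purchased.

The inputs that produce a given transcript form a product set. Hence, under $\mathbb P_k$ and conditionally on $(v,\Pi_{i-1})$, the unpurchased clients are independent with laws $Q_k(\cdot\mid A_{j,i-1})$.

Fix $k$ and define

$$Z_{j,i}=\frac{P_{k+1}(A_{j,i})-U(A_{j,i})}{Q_k(A_{j,i})}.$$

Then $Z_{j,0}=0$, and $Z_{j,i}\ge-2$ by (9). Under $\mathbb P_k$ and given $(v,\Pi_{i-1})$, the increments $Z_{j,i}-Z_{j,i-1}$ are independent across $j$ and have mean zero.

Let $\mathcal S$ be the set of clients purchased in $\Pi_k$. The likelihood ratio of $(v,\Pi_k)$ is

$$\mathcal R=\frac{\mathbb P_{k+1}(v,\Pi_k)}{\mathbb P_k(v,\Pi_k)}=\prod_{j\in\mathcal S}\frac{Q_{k+1}(\xi_j)}{Q_k(\xi_j)}\prod_{j\notin\mathcal S}(1+\pi Z_{j,k})\ge(1-2\pi)^K\prod_{j\notin\mathcal S}(1+\pi Z_{j,k}).\tag{10}$$

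Since $\delta_k=\mathbb E_k(1-\mathcal R)_+$, the case $k=0$ gives $\delta_0\le2\pi K\le0.01$. From now on let $k\ge1$.

**Step 2: a second moment in experiment $k-1$.** For $1\le i\le k$, put

$$\chi_i=\sum_j\mathbb E_k\big[Z_{j,i}^2\mid v,\Pi_{i-1}\big].$$

This is a function of $(v,\Pi_{i-1})$. All experiments have the same support, so we may take its expectation under $\mathbb P_{k-1}$.

For an unpurchased client, the summand is

$$\sum_A\frac{(P_{k+1}(A)-U(A))^2}{Q_k(A)\,Q_k(A_{j,i-1})},$$

where $A$ ranges over the nonempty cells into which poll $i$ divides $A_{j,i-1}$. The same formula holds for a purchased client, with a single cell. By (9), replacing both occurrences of $Q_k$ by $Q_{k-1}$ costs at most a factor of $4$. Therefore

$$\mathbb E_{k-1}\chi_i\le4\sum_j\mathbb E_{k-1}\frac{(P_{k+1}(A_{j,i})-U(A_{j,i}))^2}{Q_{k-1}(A_{j,i})^2}.$$

In experiment $k-1$, the inputs and the law $Q_{k-1}$ are jointly independent of $(v_{k+1},v_{k+2})$. We may thus average over those two vectors with $A_{j,i}$ held fixed. Lemma 9 and $U\le2Q_{k-1}$ give

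$$\mathbb E_{k-1}\chi_i\le16\sum_j\mathbb E_{k-1}\big[Q_{k-1}(A_{j,i})^{-\alpha}\big].$$

Let $s_i$ be the total reply length of the first $i$ polls, which is determined by $\Pi_{i-1}$. Poll $i$ creates at most $2^{s_i-s_{i-1}}$ cells, so

$$\mathbb E_{k-1}\big[Q_{k-1}(A_{j,i})^{-1}\mid v,\Pi_{i-1}\big]\le2^{s_i-s_{i-1}}\,Q_{k-1}(A_{j,i-1})^{-1}.$$

Hence $2^{-s_i}/Q_{k-1}(A_{j,i})$ is a supermartingale starting at $1$, and $\mathbb E_{k-1}[Q_{k-1}(A_{j,i})^{-1}]\le2^s$. Since $\alpha\le1$ and $\alpha s\le2$, Jensen's inequality yields

$$\mathbb E_{k-1}\chi_i\le64n.\tag{11}$$

**Step 3: transfer to experiment $k$.** Put $\lambda=10^4r^2$ and $\Lambda=\lambda\sqrt n$. Let $F$ be the event that $\chi_i\le\lambda n$ for all $i\le k$. This event is determined by $(v,\Pi_{k-1})$. By (11) and the definition of $\delta_{k-1}$,

$$\mathbb P_k(F^c)\le\delta_{k-1}+64r/\lambda.$$

Conditionally on $(v,\Pi_{i-1})$, the sum $\sum_j(Z_{j,i}-Z_{j,i-1})$ has mean zero and variance at most $\chi_i$. The conditional Chebyshev and Markov inequalities give

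$$\mathbb P_k\Big[\chi_i\le\lambda n,\ \Big|\sum_j(Z_{j,i}-Z_{j,i-1})\Big|>\Lambda\Big]\le\frac1\lambda,$$

$$\mathbb P_k\Big[\chi_k\le\lambda n,\ \sum_jZ_{j,k}^2>\Lambda^2\Big]\le\frac1\lambda.$$

Thus, outside an event of $\mathbb P_k$-probability at most $\delta_{k-1}+66r/\lambda$,

$$\sum_jZ_{j,k}\ge-r\Lambda,\qquad\sum_jZ_{j,k}^2\le\Lambda^2.\tag{12}$$

**Step 4: the recursion.** When (12) holds, Cauchy-Schwarz gives $\sum_{j\in\mathcal S}Z_{j,k}\le\sqrt K\Lambda$, however $\mathcal S$ was chosen. Apply $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$, to (10). This gives

$$\log\mathcal R\ge-4\pi K-\pi(r+\sqrt K)\Lambda-\pi^2\Lambda^2\ge-\frac{0.01}r.$$

For the last inequality, note that $r^3\le K$ implies $r\le\sqrt K$ and

$$r\pi\sqrt K\Lambda\le\frac{10^6K^{7/2}}{\sqrt n},\qquad r\pi K\le\frac{100K^4}n.$$

Both quantities are as small as required when $N\ge CK^7$. Consequently,

$$\delta_k=\mathbb E_k(1-\mathcal R)_+\le\delta_{k-1}+\frac{66r}\lambda+\frac{0.01}r\le\delta_{k-1}+\frac{0.02}r.$$

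Summing over $k$ gives $\delta_r\le0.03$. □

### B.3 PROOF OF THEOREM 3

*Proof.* Place the internal gradients at $M$ equally spaced points of a unit circle around $g$, so that $V=M$. Suppose that every convex combination of the purchased vectors has norm at least $\mu'>0$. With $W=\mathbf 1^{\mathrm T}\mathbf w$, Cauchy-Schwarz gives

$$\Phi(\mathbf w)\ge\frac{M+\mu'^2W^2}{(M+W)^2}\ge\frac1{M+\mu'^{-2}}.\tag{13}$$

**Case $sr^3>K$.** Let the $b_j$ be the unit vertices of a regular simplex centered at the origin. The weights $w_j=K/N$ show that $\Phi_*\le M/(M+K)^2$. Any $\mathbf w$ with at most $K$ nonzero entries satisfies

$$\Big\|\sum_jw_jb_j\Big\|^2=\frac{N\|\mathbf w\|^2-W^2}{N-1}\ge W^2\Big(\frac1K-\frac1N\Big)\ge\frac{W^2}{2K}.$$

Now apply (13) with $\mu'^{-2}=2K$.

**Case $sr^3\le K$.** Fix the protocol's randomness. Consider the event that every purchased vector satisfies $\langle b_j,x(v)\rangle\ge\mu$. It is determined by $(v,\Pi_r)$. By Lemmas 8(b) and 10, it has probability at least $0.96$ in experiment $r+1$. On this event, (13) gives

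$$\Phi(\mathbf w)\ge\frac1{M+100sr^3}.$$

The event of Lemma 8(a) depends only on the input and implies $\Phi_*\le(M+1)/(M+K)^2$. Both events hold with probability at least $0.96-1/8>1/2$. This remains true after averaging over the protocol's randomness. Some fixed input therefore has both claimed properties. □

## C PROOF OF THE REMAINING RESULTS

### C.1 PROOF OF COROLLARY 4

*Proof.* If $M\ge2$ and $K\ge1000M$, then

$$\frac{M+1}{(M+K)^2}\le\frac1{4(M+100K)}\le\frac1{4(M+100K_{\rm eff})}.$$

Theorem 3 now gives $\mathcal E\ge\frac12(M+100K_{\rm eff})^{-1/2}$, which implies the lower bound.

The output $\mathbf w=0$ has accuracy $M^{-1/2}\le1$. For the upper bound, it therefore suffices to attain $\epsilon=(C_1L_0^7/K_{\rm eff})^{1/2}$ whenever this is at most $1$. Here $L_0=\log(3NK)$ and $C_1$ is a large constant. In that case $L\le L_0$ and $s^4\ge K_{\rm eff}\ge C_1L_0^7$.

Apply Theorem 2 with $r'=\lceil r/(C_2L_0)\rceil\le r$ polls. The number of bits per client is

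$$O\Big(L_0r'+\frac{L_0^4}{\epsilon^2r'^3}\Big)=O\Big(L_0+\frac r{C_2}+\frac{C_2^3K_{\rm eff}}{C_1r^3}\Big)=s\cdot O\Big(C_1^{-1/4}+\frac1{C_2}+\frac{C_2^3}{C_1}\Big).$$

The number of purchases is $O(L_0/\epsilon^2)=O(K/C_1)$. Choosing $C_2$ and then $C_1$ sufficiently large meets both budgets. □

### C.2 PROOF OF THEOREM 5

*Proof.* (a) Run Algorithm 1 on the rows of $A$, omitting its first line and the index $0$, with $\phi_j(u)=e^u/N$. Return $p_j=n_j/T$ and $x=X_T/T$, or an arbitrary pair if a budget is exceeded.

Proposition 7 still holds, so $\mathbb E\Psi_T\le1$ in the ideal process. Jensen's inequality gives $\mathbb E\max_ju_{T,j}\le\log N$. In place of (5), we obtain

$$\mathbb E\sum_t\langle a_{j_t},z_t\rangle\le\mathbb E\min_j\langle a_j,X_T\rangle+6\sqrt{LT}.$$

Together with (6), this gives

$$T\,\mathbb E\Big[\|A^{\mathrm T}p\|-\min_j\langle a_j,x\rangle\Big]+\frac\kappa{2\gamma}\,\mathbb E\sum_t\|e_t\|^2\le8\sqrt{LT}.$$

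The duality gap in brackets is nonnegative. Hence its expectation is at most $\epsilon/10$, and the second bound in (7) holds. Step 3 of Section A.2 and the simulation argument of Section A.3 now apply, with the duality gap in place of $\sqrt{\Phi(\mathbf w)}-\nu$.

Each polled inner product is one product with $A$. Taking $r=\lceil L^{3/4}\epsilon^{-1/2}\rceil$ gives $m+2r=O(L^{3/4}\epsilon^{-1/2})$ products.

(b) Suppose that $B(r+1)^4<1/(400\epsilon^2)$. After the algorithm returns $x$, add a one-bit poll asking each row whether $\langle a_j,x\rangle>\epsilon$. The result is an $(r',s',K)$-protocol with $r'=r+1$ and $s'=Br'$.

Use the construction of Section B with these parameters, taking the client vectors as the rows of $A$. This is allowed because $s'r'^3\le\epsilon^{-2}\le K$. Our supposition also gives $\mu>2\epsilon$.

In experiment $r'$, the value of the game exceeds $2\epsilon$ with probability at least $0.99$, by Lemma 8(b). An $\epsilon$-solution then has $\min_j\langle a_j,x\rangle>\epsilon$. So all rows answer yes with probability at least $0.74$.

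In experiment $r'+1$, the value is at most $1/K\le\epsilon$ with probability at least $7/8$, by Lemma 8(a). So all rows answer yes with probability at most $1/8$.

These probabilities differ by more than $0.03$. This contradicts Lemma 10, averaged over the algorithm's randomness. □
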